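# Kernel Tails and the Limits of Optimal Model Averaging of Varying Coefficient Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the best average of kernel varying coefficient estimators, taken over models and bandwidths, can be matched from the data without assuming that the design is well conditioned. We consider in-sample loss, a signal of bounded mean square, independent sub-Gaussian errors with unknown unequal variances, vanishing leverages, and polynomial bounds on the number of models and on the ranges of the bandwidths and smoothing variables. Let $\xi_n$ be the smallest total risk of an average. With a Student kernel, a feasible Mallows procedure is asymptotically optimal for every design once $\xi_n$ exceeds, by logarithmic factors, the number of models, or $n^{1/3}$ for nested models, or $n^{1/2}$ in general. With a Laplace or logistic kernel the threshold is $n^{1/2}$. No weight choice can lower these exponents. With a Gaussian or compactly supported kernel no exponent below one suffices, even for a single model with three smoothing variables. A doubling condition on the design restores the Student thresholds for the Gaussian kernel. We also disprove the row-sum conjecture of Li, Li, Racine & Zhang.

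*Key words and phrases.* Kernel Smoothing, Mallows Criterion, Nested Models, Oracle Inequality.

## 1. Introduction

A practitioner who fits a varying coefficient model (Hastie & Tibshirani (1993)) must choose regressors, smoothing variables and bandwidths. *Model averaging* replaces these choices by weights. Its usual justification, following Hansen (2007) and Wan, Zhang & Zou (2010), is *asymptotic optimality*: the loss of the estimated average, divided by that of the best average, tends to one.

Li, Li, Racine & Zhang (2018), hereafter LLRZ, established this property for kernel varying coefficient estimators. Their theory treats the bandwidths as nonrandom, although their procedure cross-validates them. Their Condition (13) requires $\xi_n/\bar p^{\,4}\to\infty$, where $\bar p$ is the largest number of regressors. When $\xi_n=O(n)$, this excludes the $3n^{1/3}$ regressors of their own simulations. They also conjectured that their $O(\bar p^{\,2})$ bound on the absolute row sums of the smoothing matrix could be replaced by $O(1)$. Zhuang, Lv & Li (2026) treat spatially varying coefficients under a similar condition on $\xi_n$ and a regular design.

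More is known outside the kernel setting. For nested least squares, Peng, Li & Yang (2025) obtain an oracle inequality with a polylogarithmic remainder. For $S$ affine estimators of bounded operator norm and a known common error variance, Peng (2026), improving on Bellec (2018), shows that Mallows weights attain the convex aggregation rate of Tsybakov (2003). In total loss this rate is $\min(S,n^{1/2})$ up to a logarithm. These results leave the present problem open. Kernel smoothers are not nested projections, their norms need not be bounded, and their bandwidths form a continuum.

We show that the answer depends on the tails of the kernel. Under the conditions of Section 2, with vanishing leverages and polynomially many models, let $0<\gamma<1$. Then $\xi_n\ge n^\gamma$ guarantees optimal averaging for every design when $\gamma$ exceeds the relevant entry below. When $\gamma$ is smaller than the entry, there is a design on which every weight choice fails.

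| Kernel | Boundedly many models | Nested models | Arbitrary models |
|---|---|---|---|
| Student | $0$ | $1/3$ | $1/2$ |
| Laplace, logistic | $1/2$ † | $1/2$ † | $1/2$ |
| Gaussian, Epanechnikov, uniform | $1$ † | $1$ † | $1$ |

† With at least three smoothing variables.

The upper bounds do not depend on the number of regressors, and they cover cross-validated bandwidths. Our procedure estimates the variances from the averaged residuals, as in Zhao, Zhang & Gao (2016) and LLRZ. LLRZ note that this leads to a difficult nonlinear program. We show that $\lceil\log n\rceil$ convex quadratic programs are enough.

Section 2 describes the procedure and states the upper and lower bounds. Section 3 discusses regular designs and the conjecture, and Section 4 concludes. Proofs are in Appendix A.

## 2. Model Averaging Estimation

### 2.1. Model and estimators

We observe
$$Y_i=\mu_i+\epsilon_i,\qquad i=1,\dots,n,\tag{1}$$
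together with regressors $X_i$ and smoothing variables $Z_i\in\mathbb R^q$, where $q$ is fixed. We condition on the design. The mean $\mu$ need not belong to any model. Model $s\in\{1,\dots,S_n\}$ uses a submatrix $X_{(s)}$ of the columns of $X$. The models are *nested* if these sets of columns increase with $s$.

The kernel $k$ is even, integrable, nonincreasing on $[0,\infty)$ and continuous at zero, with $k(0)=1$. For $h\in(0,\infty]^q$, let $K(z,h)$ be the diagonal matrix with entries $\prod_r k((Z_{jr}-z_r)/h_r)$. The local constant estimator is $P_{s,h}Y$, where the $i$th row of $P_{s,h}$ is
$$X_{i,(s)}'\big(X_{(s)}'K(Z_i,h)X_{(s)}\big)^{-}X_{(s)}'K(Z_i,h).\tag{2}$$
Any generalized inverse gives the same row. The diagonal entries, called *leverages*, lie in $[0,1]$.

Setting $h_r=\infty$ removes a smoothing variable. An unordered categorical variable is included through its indicators, which gives weight $k(1/h)^2$ to other categories. Local linear fitting is included by adding the columns $X_{ij}Z_{ir}$.

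We distinguish three types of kernel.

- **(S)** *Student:* $k(u)=(1+u^2)^{-\nu}$ with $\nu>1/2$.
- **(E)** *Exponential tails:* $\log k$ is concave and Lipschitz, as for the Laplace and logistic kernels.
- **(L)** *Light tails:* $\inf\{k(u+1)/k(u):u\ge0,\ k(u)>0\}=0$, as for the Gaussian kernel and every compactly supported kernel.

Every log-concave kernel is of type (E) or (L).

Let $\mathcal C$ be a nonrandom closed set of candidates $(s,h)$, and let $\mathcal W$ be the set of finitely supported probability weights on $\mathcal C$. Write $P(w)=\sum w_{s,h}P_{s,h}$ and
$$L_n(w)=\|P(w)Y-\mu\|^2,\qquad R_n(w)=EL_n(w),\qquad \xi_n=\inf_{w\in\mathcal W}R_n(w).$$
We do not divide the loss by $n$.

### 2.2. Weight choice criterion and asymptotic optimality

Let $\rho_i(w)=P(w)_{ii}$ and $\hat\epsilon(w)=Y-P(w)Y$. Define
$$C_n(w\mid v)=\|\hat\epsilon(w)\|^2+2\sum_{i=1}^n\rho_i(w)\,\frac{\hat\epsilon_i(v)^2}{1-2\rho_i(v)}.\tag{3}$$
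The denominator is a pointwise version of the correction of Rice (1984). For fixed $v$, the criterion is a convex quadratic in $w$.

Let $\mathcal W'$ consist of the weights supported on a nonempty closed subset of $\mathcal C$, *which may depend on the data*. This subset can be all of $\mathcal C$. It can also pair each model with its cross-validated bandwidth among those allowed by $\mathcal C$. Start from any $w^{(0)}\in\mathcal W'$ and put
$$w^{(j+1)}\in\arg\min_{w\in\mathcal W'}C_n(w\mid w^{(j)}),\qquad \hat w=w^{(\lceil\log n\rceil)}.$$
We also consider a minimizer $\tilde w$ over $\mathcal W'$ of the feasible criterion of LLRZ,
$$\hat C_n(w)=\sum_i\{1+2\rho_i(w)\}\hat\epsilon_i(w)^2 .$$

Our conditions involve constants $\kappa$ and $a$. The errors are $\epsilon_i=\sigma_i\tilde\epsilon_i$, where the $\tilde\epsilon_i$ are independent with mean zero and variance one. We assume
$$\sigma_i\le\kappa,\qquad E\exp(\tilde\epsilon_i^2/\kappa^2)\le2,\qquad\|\mu\|^2\le\kappa^2n,\tag{4}$$
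$$h_r\in[n^{-a},n^a]\cup\{\infty\}\quad\text{for all }(s,h)\in\mathcal C\text{ and all }r,\tag{5}$$
$$(P_{s,h})_{ii}\le\rho\le1/20\quad\text{for all }(s,h)\in\mathcal C\text{ and all }i.\tag{6}$$
Condition (6) can be checked from the design. Some such restriction is needed, because an interpolating candidate makes $\hat C_n$ vanish. For the Gaussian kernel only, we use the *doubling condition*
$$X'K(Z_i,2h)X\preceq\kappa\,X'K(Z_i,h)X\quad\text{for all }i\text{ and all }h\text{ occurring in }\mathcal C.\tag{7}$$

**Theorem 2.1.** *Assume (4)–(6) and one of the following.*

*(a) The kernel is of type (S), or it is Gaussian and (7) holds. Put $\psi_n=\min(S_n,n^{1/3})$ if the models are nested, and $\psi_n=\min(S_n,n^{1/2})$ otherwise.*

*(b) The kernel is of type (E) and $\max_{i,r}|Z_{ir}|\le n^a$. Put $\psi_n=n^{1/2}$.*

*Let $\ell=\log(nS_n)$. There is a constant $C$, depending only on $k,q,a,\kappa$, such that with probability at least $1-1/n$, for all $\delta\in(0,1]$,*
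$$L_n(\hat w)\le(1+\delta+5\rho)\inf_{w\in\mathcal W'}L_n(w)+C\ell^C\psi_n/\delta,\tag{8}$$
$$|L_n(w)-R_n(w)|\le\delta R_n(w)+C\ell^C\psi_n/\delta\quad\text{for all }w\in\mathcal W.\tag{9}$$
*Inequality (8) also holds for $\tilde w$, with $\psi_n$ replaced by $\psi_n+\tau_n$, where $\tau_n=\max_{\mathcal C}\sum_i(P_{s,h})_{ii}^2$.*

For a Student kernel, the theorem places no condition on the regressors or smoothing variables beyond (6). In the nested case, different models may use different smoothing variables and bandwidths. Combining (8) and (9), with $\delta\to0$ slowly, gives the following.

**Corollary 2.1.** *Under the conditions of Theorem 2.1, if $\rho\to0$ and $\xi_n/(\ell^C\psi_n)\to\infty$, then*
$$\frac{L_n(\hat w)}{\inf_{w\in\mathcal W'}L_n(w)}\to1$$
*in probability. The same is true of $\tilde w$ if also $\xi_n/(\ell^C\tau_n)\to\infty$.*

### 2.3. Limits of optimal averaging

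The next theorem applies to every weight choice, including one that knows the error variance.

**Theorem 2.2.** *Let $0<\gamma<\gamma^*$ in one of the following settings.*

*(a) $k>0$ everywhere, the models are nested, and $\gamma^*=1/3$.*

*(b) $k>0$ everywhere, the models are arbitrary, and $\gamma^*=1/2$.*

*(c) $k$ is of type (E), $q\ge3$, there is a single model, and $\gamma^*=1/2$.*

*(d) $k$ is of type (L), $\gamma^*=1$, and either $q\ge3$ and there is a single model, or the models are arbitrary.*

*Let the errors be independent standard normal, and let $\mathcal C$ pair every model with every $h\in[1/2,2]^q$. There are constants $c,C>0$ and designs with $O(n^\gamma)$ regressors and models, all of whose leverages are at most $Cn^{\gamma-1}$, with the following property. For every sequence of data-driven weights $\check w\in\mathcal W$, there are means with $\max_i|\mu_i|\le C$ and $\xi_n\ge n^\gamma$ such that*
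$$\Pr\Big\{L_n(\check w)\ge(1+c)\inf_{w\in\mathcal W}L_n(w)\Big\}\to1 .$$
*In (a)–(c), $\max_{i,r}|Z_{ir}|=O(n^2)$.*

Corollary 2.1 and Theorem 2.2 prove the table in Section 1, for $a\ge3$ and $\kappa$ large enough.

Part (a) separates kernel estimators from nested least squares. The biases of two nested kernel fits can point in exactly opposite directions. An accurate average can then involve many poor candidates, whose weights must all be estimated. Parts (c) and (d) show that, with lighter tails, one model can imitate many unrelated models as its bandwidth changes.

## 3. Regular Designs and the Row-Sum Conjecture

The doubling condition holds in the usual setting. Let $(X_i,Z_i)$ be i.i.d., with $p$ regressors in all and $\|X_i\|^2\le Cp$. Suppose that $Z_i$ has a density on $[0,1]^q$, and that this density and the eigenvalues of $E(X_iX_i'\mid Z_i)$ are bounded above and away from zero. Suppose also that
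$$n\textstyle\prod_r\min(h_r,1)\ge C'p\log n$$
for all candidates, with $C'$ large.

For the Gaussian kernel, the matrix Chernoff inequality (Tropp (2012)) makes $X'K(Z_i,h)X$ comparable to $n\prod_r\min(h_r,1)\,I$ for all $i$ and all dyadic $h$, with probability tending to one. Monotonicity in $h$ covers the other bandwidths. Hence (7) holds and $\rho=O(1/\log n)$. Theorem 2.1(a) therefore allows $p$ to be within a logarithm of the local sample size.

The conjecture of LLRZ fails even for such designs.

**Proposition 3.1.** *Let $q=1$. Let the pairs $(X_i,Z_i)$ be i.i.d., with $Z_i$ uniform on $[0,1]$ and $X_i$ independently uniform on $\{-1,1\}^p$. If $p\to\infty$, $h\to0$ and $p^2/(nh)\to0$, the smoothing matrix $P$ of the full model satisfies*
$$\sum_j|P_{1j}|=(1+o_P(1))\sqrt{2p/\pi}.$$

With a Gaussian kernel, this design meets all four sufficient conditions in the appendix of LLRZ. Their proofs, however, use the row sums only to bound the operator norm. Lemma A.2 shows that this norm is bounded, independently of $p$, in every case of Theorem 2.1.

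## 4. Concluding Remarks

Over arbitrary designs, the tails of the kernel decide whether averaging can deliver its promised optimality. With a Student kernel, averaging over the whole bandwidth continuum costs only logarithmic factors.

The results have limits. They concern in-sample loss, the upper bounds assume sub-Gaussian errors, and the powers of the logarithm are not optimized. The lower bounds are worst-case statements, and the designs in Theorem 2.2(c) and (d) are severely ill conditioned. We have not determined the entries marked † when $q\le2$.

## Appendix A. Proofs

The constants $c,C$ may change from line to line. For positive weights $K$, write $\|y\|_K^2=\sum_jK_j|y_j|^2$. If the columns of $X$ form a basis of a model, let $\Pi_K=X(X'KX)^{-1}X'K$, also for complex $K$. Then $(P_{s,h}y)_i=(\Pi_{K(Z_i,h)}y)_i$.

Normalizing so that $X'K^0X=I$ and using a Neumann series gives
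$$\max_j|K_j/K_j^0-1|\le\tfrac12\quad\Longrightarrow\quad\|\Pi_Ky\|_{K^0}\le3\|y\|_{K^0},\tag{A.1}$$
and $\Pi_K$ is analytic in $K$ on this set.

### A.1. Upper bounds

**Lemma A.1.** *If $\log k$ is Lipschitz, then $\|P_{s,h}\|\le C(k,q)$ for every design and bandwidth.*

*Proof.* Rescale so that $h=1$, dropping coordinates with $h_r=\infty$. By mollification and a passage to the limit, we may assume that $\log k$ is smooth, with derivative bounded by $L$. Write $K(z)=K(z,1)$ and $f(z)=\Pi_{K(z)}y$.

The log weights are additive in the coordinates of $z$. So, for $A\subset\{1,\dots,q\}$, the mixed derivative $\partial_Af$ is an $|A|$-fold derivative with respect to the log weights, in directions with entries bounded by $L$. Cauchy's estimate and (A.1) give
$$\|\partial_Af(z)\|_{K(z)}\le3(3qL)^{|A|}\|y\|_{K(z)}.$$

Let $Q$ be a unit cube containing $Z_i$. The fundamental theorem of calculus, applied in each coordinate, gives $|f_i(Z_i)|\le\sum_A\int_Q|\partial_Af_i|$. Since $K_i(z)\ge e^{-qL}$ on $Q$,
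$$\sum_{i:Z_i\in Q}(Py)_i^2\le2^qe^{qL}\sum_A\int_Q\|\partial_Af(z)\|_{K(z)}^2\,dz\le C\int_Q\|y\|_{K(z)}^2\,dz .$$
Summing over a tiling by cubes gives $\|Py\|^2\le C(\int k)^q\|y\|^2$. ∎

Let $\mathcal H$ be the Hilbert space of random vectors $d=b+A\tilde\epsilon$, with $b$ and $A$ nonrandom and norm given by
$$\|d\|_{\mathcal H}^2=E\|d\|^2=\|b\|^2+\|A\|_F^2 .$$
Put $d(w)=P(w)Y-\mu$, so that $\|d(w)\|_{\mathcal H}^2=R_n(w)$.

**Lemma A.2.** *Under the conditions of Theorem 2.1:*

*(i) $\|P_{s,h}\|\le C$ on $\mathcal C$.*

*(ii) There is a set $\mathcal N$ of at most $S_nn^C$ candidate matrices such that every candidate matrix is within $n^{-3}$ of $\mathcal N$ in operator norm.*

*(iii) There is a subspace $U\subset\mathcal H$ of dimension $D\le C\ell^C\psi_n$ such that every $P_{s,h}Y-\mu$ is within $r_0\le C\ell^C\psi_n$ of $U$.*

*Proof.* For type (E), part (i) is Lemma A.1. By (A.1) and Cauchy's estimate, each row of $P_{s,h}$ is a Lipschitz function of the log weights. These are Lipschitz in $\log h$ with constant $Cn^{2a}$, which gives (ii). For (iii) take $U=\{0\}$ and $r_0=Cn^{1/2}$. We turn to the Student and Gaussian kernels.

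*Step 1: analyticity.* Treat separately the $2^q$ patterns of infinite bandwidths, dropping those coordinates. Fix a small constant $c_0$. Cover the range of $\log h$ by $O(\ell^q)$ boxes of side $c_0/2$. In each box containing a candidate bandwidth, choose one and call it $h^0$. Tile $\mathbb R^q$ by cells $Q$ with sides $c_0h_r^0/2$, and choose a design point $z^0$ in each nonempty cell.

Put $u_{jr}=(Z_{jr}-z_r^0)/h_r^0$. For complex $\zeta_r,\tau_r$ of modulus at most $c_0$, define
$$K_j=\prod_rk\big((u_{jr}-\zeta_r)e^{-\tau_r}\big),\qquad K^0=K(z^0,h^0),\qquad\bar K=K(z^0,2h^0).$$
For a Student kernel, $|K_j/K_j^0-1|\le Cc_0$. For $k(u)=e^{-u^2/2}$ and small $c_0$, we have $|K_j/K_j^0-1|\le Cc_0e^{\|u_j\|^2/8}$, while $\bar K_j/K_j^0=e^{3\|u_j\|^2/8}$. In both cases
$$|K_j-K_j^0|\le Cc_0(K_j^0\bar K_j)^{1/2}.$$

A Student kernel satisfies (7) automatically, with constant $4^{\nu q}$, and (7) passes to submodels. Normalize a model so that $X'K^0X=I$. The Cauchy–Schwarz inequality then gives
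$$\|X'(K-K^0)X\|\le Cc_0\le\tfrac12,\qquad\|X'Ky\|\le C\|y\|_{\bar K}.$$
Thus $\Pi_Ky$ is analytic in $(\zeta,\tau)$, and $\|\Pi_Ky\|_{K^0}\le C\|y\|_{\bar K}$.

On $Q$ we have $K_i^0\ge1/2$. Hence the Taylor coefficient with multi-index $I$, restricted to the observations in $Q$, has Euclidean norm at most
$$Cc_0^{-|I|}\|y\|_{\bar K}.\tag{A.2}$$
Because $k$ is monotone and integrable,
$$\textstyle\sum_Q\|y\|_{\bar K}^2\le C\|y\|^2.\tag{A.3}$$

For $Z_i\in Q$ and $h$ in the box, $(P_{s,h}y)_i$ is the $i$th entry of the Taylor series at a real point $(\zeta_i,\tau)\in[-c_0/2,c_0/2]^{2q}$. Summing the series with (A.2) and (A.3) proves (i). The same estimates show that $P_{s,h}$ is $C$-Lipschitz in $\tau$, which proves (ii).

*Step 2: interpolation.* Interpolate on this cube at $J=\lceil C\log n\rceil$ Chebyshev nodes in each variable. Let $\lambda_\alpha(\tau)$ and $\lambda_\beta(\zeta)$ be the product Lagrange polynomials. The univariate Lebesgue constant is at most $J$ (Rivlin (1974)), so $\sum_{\alpha,\beta}|\lambda_\alpha\lambda_\beta|\le J^{2q}$.

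Let $K^{Q\alpha\beta}$ be the weights at a node, and let $\Pi_s^{Q\alpha\beta}$ be the corresponding weighted projection onto model $s$. Define
$$(G_{s,\alpha}y)_i=\sum_\beta\lambda_\beta(\zeta_i)\,(\Pi_s^{Q\alpha\beta}y)_i\quad(Z_i\in Q),\qquad\tilde P_{s,h}=\sum_\alpha\lambda_\alpha(\tau)G_{s,\alpha}.$$
Interpolation reproduces every monomial whose exponents are all below $J$. So (A.2) and (A.3) give
$$\|P_{s,h}-\tilde P_{s,h}\|\le CJ^{2q}2^{-J}\le1/n .$$

The span of $\mu$ and all the $G_{s,\alpha}Y$, over all boxes, has dimension at most $C\ell^CS_n$, and we may take $r_0=C$. Alternatively, take $U=\{0\}$ and $r_0=Cn^{1/2}$. This proves (iii) for arbitrary models.

*Step 3: nested models.* In a given box, put
$$a_s=E\sum_{Q,\alpha,\beta}\|\Pi_s^{Q\alpha\beta}Y\|_{K^{Q\alpha\beta}}^2 .$$
At each node the projections are nested and orthogonal for one inner product. Hence $a_s$ is nondecreasing, and (A.3) gives $a_s\le CJ^{2q}n$. The node weights are at least $1/2$ on $Q$. By Cauchy–Schwarz and Pythagoras' theorem, for $s<s'$ and every $h$ in the box,
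$$E\|(\tilde P_{s',h}-\tilde P_{s,h})Y\|^2\le2J^{4q}(a_{s'}-a_s).$$

Divide the range of $a_s$ into $\lceil n^{1/3}\rceil$ equal intervals, and keep one model from each occupied interval. Let $U$ be spanned by $\mu$ and the $G_{s,\alpha}Y$ of the retained models, over all boxes. Then $D\le C\ell^Cn^{1/3}$ and $r_0^2\le C\ell^Cn^{2/3}$. ∎

**Proof of Theorem 2.1.** Work on the event $\max_i\epsilon_i^2\le C\log n$, whose complement has probability at most $1/(2n)$. Let $d_i^\circ(w)=d_i(w)-\rho_i(w)\epsilon_i$, and put
$$g_i=\frac{2\rho_i(w)}{1-2\rho_i(v)}\in[0,3\rho].$$
The identity $\hat\epsilon_i^2=(1-2\rho_i)\epsilon_i^2-2\epsilon_id_i^\circ+d_i^2$ gives
$$C_n(w\mid v)=\|\epsilon\|^2+L_n(w)-2\epsilon'd^\circ(w)-2\sum_ig_i\epsilon_id_i^\circ(v)+\sum_ig_id_i(v)^2.\tag{A.4}$$

*Step 1: uniform bounds.* Let $\Gamma(w)=\ell(\sqrt{DR_n(w)}+r_0)+1$. We claim that, outside a further event of probability $1/(2n)$, for all $w,v\in\mathcal W$,
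$$|L_n(w)-R_n(w)|+|\epsilon'd^\circ(w)|\le C\Gamma(w),$$
$$\Big|\sum_i\rho_i(w)\epsilon_id_i^\circ(v)\Big|+\Big|\sum_ig_i\epsilon_id_i^\circ(v)\Big|\le C\Gamma(v).\tag{A.5}$$
Replacing each candidate by its approximation in $\mathcal N$ changes all these quantities by $O(1)$. We may therefore suppose that $w$ and $v$ are supported on $\mathcal N$.

For $d=b+A\tilde\epsilon$, let $d^\circ=b+(A-\operatorname{diag}A)\tilde\epsilon$. This agrees with the definition of $d^\circ(w)$. Consider the linear functionals
$$\Phi_B(d)=\epsilon'Bd^\circ,\qquad\Phi_P(d)=\epsilon'P'(d+Ed)-E\{\epsilon'P'(d+Ed)\},$$
where $B$ is diagonal with $\|B\|\le1$, and $P\in\mathcal N$.

The Hanson–Wright inequality (Rudelson & Vershynin (2013)) implies
$$\Pr\{|\tilde\epsilon'A\tilde\epsilon-\operatorname{trace}A|>x\|A\|_F\}\le2e^{-cx}\qquad(x\ge1).$$
Together with the sub-Gaussian bound for linear forms and Lemma A.2(i), it shows that each of our functionals satisfies
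$$\Pr\{|\Phi(d)|>x\|d\|_{\mathcal H}\}\le4e^{-cx}.$$

Apply this to an orthonormal basis of $U$, and to the components orthogonal to $U$ of the vectors $PY-\mu$, $P\in\mathcal N$. Suppose none of these $D+|\mathcal N|$ deviations occurs. Use Cauchy–Schwarz inside $U$ and convexity outside it, as in standard entropy bounds for convex hulls (Ball & Pajor (1990)). This gives
$$|\Phi(d(w))|\le x\big(\sqrt{DR_n(w)}+r_0\big)\quad\text{for all }w.\tag{A.6}$$

Take $x=C\ell$ for $\Phi_I$ and for all the $\Phi_P$. For each $j\ge1$, take $x=Cj\ell$ for the at most $|\mathcal N|^j$ matrices $B$ equal to $\rho^{-j}$ times a product of $j$ diagonal parts of members of $\mathcal N$. For large $C$, the failure probabilities sum to at most $1/(2n)$.

Now $L_n(w)-R_n(w)$ is the $w$-average of $\Phi_P(d(w))$. Also,
$$g_i=\sum_{j\ge1}2^j\rho_i(w)\rho_i(v)^{j-1},$$
and the diagonal matrix with entries $\rho^{-j}\rho_i(w)\rho_i(v)^{j-1}$ is a convex combination of the matrices $B$ of order $j$. Since $\sum_jj(2\rho)^j\le C$, (A.6) proves (A.5).

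*Step 2: iteration.* We have $C\Gamma(w)\le\delta R_n(w)+C\ell^C\psi_n/\delta$, so (9) holds. In particular, $R_n\le2L_n+C\ell^C\psi_n$. Put $\delta'=\delta/40$. Every term in (A.5) is then at most $\delta'L_n+\Psi$, with $L_n$ evaluated at the argument of $\Gamma$ and $\Psi=C\ell^C\psi_n/\delta$.

Let $L^*=\inf_{\mathcal W'}L_n$. Compare $w^{(j+1)}$ in (A.4) with a minimizer of $L_n$ over $\mathcal W'$. This gives
$$(1-2\delta')L_n(w^{(j+1)})\le(1+2\delta')L^*+(4\delta'+3\rho)L_n(w^{(j)})+8\Psi .$$
The contraction factor is less than $1/e$, and $L_n(w^{(0)})\le Cn\log n$. After $\lceil\log n\rceil$ steps,
$$L_n(\hat w)\le\frac{(1+2\delta')L^*+8\Psi}{1-6\delta'-3\rho}+C\log n,$$
which implies (8).

Finally, with all quantities evaluated at $w$,
$$\hat C_n(w)=\|\epsilon\|^2+\sum_i(1+2\rho_i)(d_i^2-2\epsilon_id_i^\circ)-4\sum_i\rho_i^2\epsilon_i^2 .$$
By convexity, the last sum is at most $C\tau_n\log n$. Comparing $\tilde w$ with the same minimizer and using (A.5) completes the proof. ∎

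### A.2. Lower bounds

Let $m$ be the power of two in $[n^\gamma,2n^\gamma)$, and put $A=\log n$. Unused coordinates of $Z$ are set to zero, and bandwidths equal one unless stated otherwise.

Each design consists of $N=O(m)$ *sites*. Site $j$ has a location, a regressor row $x_j$, and $n_j\ge cn/m$ observations. These observations share the location and have regressor row $x_j/\sqrt{n_j}$. Let $y_j$ be the sum of their responses divided by $\sqrt{n_j}$.

Let $V$ be the isometry whose columns are the normalized site indicators. Then $P_{s,h}=VT_{s,h}V'$, where $T_{s,h}$ is the smoother with one observation per site. In particular, all leverages are at most $Cm/n$.

Take $\mu=V\bar\mu+\mu^\perp$. Here $\mu^\perp$ equals $1$ and $-1$ on each of $m/2$ disjoint pairs of observations sharing a site, and vanishes elsewhere. Then
$$L_n(w)=\|T(w)y-\bar\mu\|^2+m,$$
so $\xi_n\ge m$. We use the prior $\bar\mu=\bar\mu^0+\theta$, where $|\bar\mu_j^0|\le C\sqrt{n_j}$. Thus $y=\bar\mu+\omega$, with $\theta$ and $\omega$ independent $N(0,I_N)$.

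**Lemma A.3.** *Let $u_1,\dots,u_m$ be nonrandom orthonormal vectors. Suppose that, with probability tending to one, every $b\in[-A,A]^m$ admits weights $w_b$, possibly random, with*
$$\Big\|T(w_b)y-\bar\mu-\sum_tb_tu_t\Big\|\le C_0\sqrt m.\tag{A.7}$$
*Then the conclusion of Theorem 2.2 holds.*

*Proof.* Put $d=T(\check w)y-\bar\mu$. Given the data, $\bar\mu$ is normal with covariance $I/2$. Hence the $d'u_t$ are conditionally independent normals of variance $1/2$. Each lies in $(-1/4,1/4)$ with probability below $0.3$. With probability tending to one, at least $m/2$ of them lie outside this interval.

For those $t$, set $b_t=-A\operatorname{sign}(d'u_t)$, and set $b_t=0$ otherwise. With $\delta=1/(4A)$,
$$\Big\|d+\delta\sum_tb_tu_t\Big\|^2\le\|d\|^2-m/32 .$$

Taking $b=0$ in (A.7) gives $\inf L_n\le(C_0^2+1)m$. If $L_n(\check w)\ge2(C_0^2+1)m$, the loss ratio is at least two. Otherwise $\|d\|=O(\sqrt m)$, and (A.7) gives
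$$L_n\big((1-\delta)\check w+\delta w_b\big)\le L_n(\check w)-m/32+O(m/A).$$
In both cases the ratio exceeds $1+c$.

Under the prior, $\max_i|\mu_i|\le C$ with probability tending to one. Averaging over the prior yields the required nonrandom means. ∎

The next lemma produces opposite biases. Place four sites at $\pm z_1,\pm z_2$ and a fifth at zero. Identify $y\in\mathbb R^2$ with the *odd* vector $(y,-y,0)$. The *small model* is spanned by $(x,x,0)$, where $x=(2,1)$. The *large model* is the orthogonal complement of $(v,-v,v_0)$, and it contains the small model.

**Lemma A.4.** *Let $k>0$. There are $z_1,z_2$ and a nondegenerate compact interval $\mathcal I\subset(0,1)$ with the following properties, where $T^0$ and $T^1$ are the smoothers of the small and large models.*

*(i) For $v_0=0$ and each $F\in\mathcal I$, there are $v$ and an odd unit vector $y$ such that*
$$\{(1-F)T^0+FT^1\}y=y,\qquad\|(T^1-T^0)y\|\ge c,\qquad\|T^0\|+\|T^1\|\le C.$$

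*(ii) For some $v$, $v_0\ne0$, $F\in(0,1)$ and odd unit vector $y$, the same identity holds at the first four sites, and $(T^1y)_5\ne0$.*

*Proof.* Put $k_{ij}^\pm=k(z_i-z_j)\pm k(z_i+z_j)$ and $d_i=\sum_jk_{ij}^+x_j^2$. On odd vectors, $T^0$ acts as the matrix $M$ with entries $M_{ij}=x_ix_jk_{ij}^-/d_i$. This matrix is nonnegative and $Mx<x$ entrywise. Hence $(I-M)^{-1}=\sum_jM^j$ is nonnegative and $\det(I-M)>0$.

With weights $K$, the residual from the orthogonal complement of a vector $\tilde v$ is
$$K^{-1}\tilde v\,\frac{\tilde v'y}{\tilde v'K^{-1}\tilde v}.$$
On the first four sites, the large model therefore has the odd residual $(v'y)\chi$, where
$$\chi_i=\frac{2v_i}{g_i},\qquad g_i=\sum_jv_j^2\Big\{\frac1{k(z_i-z_j)}+\frac1{k(z_i+z_j)}\Big\}+\frac{v_0^2}{k(z_i)} .$$
Its fit at the fifth site is a nonzero multiple of $v_0\,v'y$.

Choose $y=(I-M)^{-1}\chi$ and put $\varphi=v'y$. The two residuals are then $\chi$ and $\varphi\chi$. If $\varphi<0$, they cancel at $F=1/(1-\varphi)$.

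Let $v_0=0$. Clearly $\varphi>0$ at $v=(1,1)$. To find a negative value, fix $z_2-z_1>0$ with $k_0=k(z_2-z_1)<1$, and let $z_1\to\infty$. Then $d_1\to4+k_0$ and $d_2\to1+4k_0$. Direct calculation gives, with these limiting values,
$$\operatorname{adj}(I-M)\to\frac{k_0}{d_1d_2}\,x\,(d_1x_1,\ d_2x_2).$$

Take $x_1v_1=1$ and $x_2v_2=-t$, where $1<t<(4+k_0)/(1+4k_0)$. Monotonicity of $k$ gives $\limsup g_1/g_2\le1$. Therefore
$$\tfrac12g_1\det(I-M)\,\varphi=\frac{k_0}{d_1d_2}(1-t)\Big(d_1-td_2\frac{g_1}{g_2}\Big)+o(1)$$
is negative for large $z_1$. Fix such a $z_1$.

On the segment from $(1,1)$ to this $v$, which avoids the origin, $\varphi$ takes every value in some interval of negative numbers. Normalizing $y$ and using compactness proves (i). Continuity in $v_0$ proves (ii). ∎

**Proof of Theorem 2.2(a).** Take $m$ copies of the four sites, with equal numbers of observations up to rounding. Give each copy its own columns, which vanish on the other copies. Choose equally spaced values $F_1^0>\dots>F_m^0$ in $\mathcal I$, with gaps at least $c/m$. In copy $t$, use the models and the vector $y^t$ of Lemma A.4(i) for $F_t^0$.

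Model $s\in\{0,\dots,m\}$ is large in copies $1,\dots,s$ and small in the others. These models are nested, and the regressions separate across copies. In copy $t$ the averaged smoother is $(1-F_t)T^0+F_tT_t^1$, where $F_t=\sum_{s\ge t}w_s$. Every nonincreasing sequence $(F_t)$ in $[0,1]$ can occur.

Let $\bar\mu^0=\sqrt{n/m}\,(y^1,\dots,y^m)$. Let $u_t$ be the unit vector along $(T_t^1-T^0)y^t$. Changing $F_t^0$ by $O(A\sqrt{m/n})$ achieves
$$T(w)\bar\mu^0=\bar\mu^0+\sum_tb_tu_t.\tag{A.8}$$
Because $\gamma<1/3$, the changes are $o(1/m)$ and preserve monotonicity. The vector in (A.7) then equals $T(w)(\theta+\omega)-\theta$, which has norm $O(\sqrt m)$ with probability tending to one. Lemma A.3 applies. ∎

**Proof of Theorem 2.2(b).** Use Lemma A.4(ii), with $\lfloor n/8\rfloor$ observations at each of its first four sites. Add $m$ *target* sites at zero, with coordinate vectors $u_t$. The candidates are the small model and $2m$ large models $(t,\pm)$. Model $(t,\pm)$ uses target $t$ as its fifth site, with $\pm v_0$ in place of $v_0$. Represent each model by orthonormal columns.

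Let $\bar\mu^0=\sqrt n\,y$, with $y$ from the lemma. Give weight $1-F$ to the small model and total weight $F$ to the others, with
$$w_{t,+}-w_{t,-}=\frac{b_t}{\sqrt n\,(T^1y)_5}.$$
This is feasible because $mA=o(\sqrt n)$. It gives (A.8), and (A.7) follows as before. ∎

For the remaining parts we add *guard* sites to a set of *core* sites. Put $\eta=e^{-\sqrt n}$ and let $B\ge\eta^{-1/2}$. Each of the $O(m)$ columns has a core part of norm at most two and two guards of its own. It equals $B$ at those guards and vanishes at all other guards. We put $\bar\mu^0=0$ at the guards.

For given kernel weights $K$, call a column *open* if $K_gB^2\le\eta$ at both of its guards $g$. Call it *closed* if $K_gB^2\ge c/\eta$ at one of them.

**Lemma A.5.** *Suppose that $\|y\|\le n$.*

*(i) At a core site, suppose that the core weights are at least $c$ and every column of the model is open or closed. Suppose that some of the open core parts form a basis of their span with Gram matrix at least $cI$. Then, up to $O(n^{-2})$, the fit is that of the weighted regression of the core responses on the open core parts.*

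*(ii) At a guard, the absolute fit is at most the larger of $|y_g|$ over the two guards of its column, plus $O(n^{-2})$.*

*Proof.* The weighted residual has norm at most $\|y\|$. Hence a closed column has coefficient $O(n\sqrt\eta)$. The normal equation of an open column shows that its core part has weighted inner product $O(n\sqrt\eta)$ with the core residual. So the core fit lies within $O(n^2\sqrt\eta)$ of the open span, and the projection of the residual onto that span is $O(n^2\sqrt\eta)$. This proves (i).

At a guard, the guard's own weight is one. If its column is in the model, that column's normal equation makes the fit a weighted mean of the two guard responses, up to $2\|y\|/B$. Otherwise the fit is zero. This proves (ii). ∎

By (ii), the guards contribute $O(\sqrt m)$ to (A.7), uniformly in $w$, with probability tending to one. It remains to check (A.7) on the core.

**Proof of Theorem 2.2(c).** Take the design of part (b), placed on the first axis, as the core. Number its models $j=0,\dots,2m$, and merge their columns into one model. Put $t=1+1/n$ and $u=n^2$. Give each column of the former model $j$ guards at
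$$(0,\ ut^{j+1},\ 0)\quad\text{and}\quad(0,\ 0,\ ut^{1-j}).$$
Log-concavity gives $k(ut)\le e^{-cn}k(u)\le\eta^2k(u)$. Set $B^2=1/(\eta k(u))$.

Use the bandwidths $(1,t^s,t^{-s})$, $0\le s\le2m$, which lie in $[1/2,2]^3$ for large $n$. Along their respective axes, the two guards are at scaled distances $ut^{j+1-s}$ and $ut^{1-j+s}$ from the core. Both equal $ut$ if $j=s$, and one is at most $u$ otherwise. Hence precisely the columns of the former model $s$ are open, and all the others are closed.

By Lemma A.5, the bandwidths of this single model reproduce all the fits of part (b) on the core, up to $O(n^{-2})$. So (A.7) holds. ∎

**Proof of Theorem 2.2(d).** *Step 1: a sign sequence.* A maximal-length shift register sequence is a $\pm1$ sequence of period $M=2m-1$ whose periodic autocorrelation is $-1$ at every nonzero lag (Golomb (1967)). Its $M$ windows $v_s$ of length $m$ satisfy
$$\sum_sv_sv_s'=2mI-\mathbf 1\mathbf 1'\succeq mI .$$
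Thus each $\tau\in\mathbb R^m$ can be written $\sum_s\alpha_sv_s$ with $\|\alpha\|_1\le\sqrt{M/m}\,\|\tau\|\le\sqrt2\|\tau\|$.

Concatenate $M+m$ terms of this sequence with their negatives, obtaining $\pi_1,\dots,\pi_J$ with $J\le6m$. The convex hull of the windows $(\pi_{s+1},\dots,\pi_{s+m})$, $0\le s\le J-m$, contains the ball of radius $2^{-1/2}$.

*Step 2: the design.* Choose $\delta>0$ with $k(100m\delta)\ge1-\eta$. There is $u\ge0$ with $k(u)>0$ and $k(u+\delta)\le\eta^2k(u)$. Otherwise, iteration would bound $k(u+1)/k(u)$ away from zero, contrary to (L). Necessarily $u\ge99m\delta$. Put $\Delta=2\delta$ and $B^2=1/(\eta k(u))$.

The core has a *source* and a *link* at the origin, with coordinate vectors $e_0$ and $e_*$. It also has targets $t=1,\dots,m$ at $t(\Delta,\Delta,-\Delta)$, with coordinate vectors $u_t=e_t$. The source has $\lfloor n/2\rfloor$ observations, and $\bar\mu^0=\sqrt n\,e_0$. Use the bandwidths
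$$h^{(s)}=(1,\ 1+s\Delta/u,\ 1-s\Delta/u),\qquad0\le s\le J-m.$$
They lie in $[1/2,2]^3$, and all weights between core sites are at least $1-3\eta$.

A column *owned by position* $o\in\{0,\dots,m\}$ has guards on the first axis, at $u+(o+1)\Delta$ and $-u+(o-1)\Delta$. From position $t$, their distances along that axis are $u+(1\pm(o-t))\Delta$. The column is therefore open if $t=o$ and closed otherwise. Position $0$ owns the core parts $e_0$ and $e_*$, and position $t\ge1$ owns $e_t+e_*$.

For each $j\le J$, add a column with core part $\pi_je_0+e_*$ and guards at
$$(0,\ u+(j+1)\Delta,\ 0)\quad\text{and}\quad(0,\ 0,\ u+(1-j)\Delta).$$
From position $t$, with bandwidth $h^{(s)}$, the scaled distances along their respective axes are
$$u+\frac{(1+j-s-t)\Delta}{h_2^{(s)}}\quad\text{and}\quad u+\frac{(1-j+s+t)\Delta}{h_3^{(s)}} .$$
Both are at least $u+\delta$ if $j=s+t$. Otherwise one of them lies in $[0,u]$. So this column is open if $j=s+t$ and closed otherwise.

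*Step 3: the fits.* By Lemma A.5, up to $O(n^{-2})$, the source and link are fitted by their own responses. At target $t$ the open core parts are $e_t+e_*$ and $\pi_{s+t}e_0+e_*$. Projection onto their span gives the fit
$$\tfrac13(2y_t+y_*-\pi_{s+t}\,y_0).$$

Put $\tau_t=(y_*-3b_t)/y_0$. With probability tending to one, $\|\tau\|=O(A\sqrt{m/n})\to0$ uniformly in $b$, because $\gamma<1$. By Step 1, some weights on the bandwidths average the windows to $\tau$. The averaged fit at target $t$ is then $b_t+\frac23y_t+O(n^{-2})$, and (A.7) follows.

For arbitrary models and $q=1$, keep only the first coordinate, the source and the targets. Let position $0$ own $e_0$, and let position $t$ own both $e_0+e_t$ and $e_0-e_t$. Model $s$ contains $e_0$ and, for each $t$, the column $e_0+\pi_{s+t}e_t$. Its fit at target $t$ is $(y_t+\pi_{s+t}y_0)/2+O(n^{-2})$. Taking $\tau_t=2b_t/y_0$ again gives (A.7). ∎

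### A.3. The row sums

**Proof of Proposition 3.1.** Let $K_j=k((Z_j-Z_1)/h)$, $W=\sum_jK_j$ and $G=W^{-1}\sum_jK_jX_jX_j'$. With probability tending to one, $W\ge cnh$. Also,
$$E(\|G-I\|_F^2\mid Z)\le p^2/W,$$
so $\|G-I\|\to0$ in probability.

We have $P_{1j}=K_jX_j'G^{-1}X_1/W$. Put $e=(G^{-1}-I)X_1$. By Cauchy–Schwarz,
$$\Big|\sum_j|P_{1j}|-W^{-1}\sum_jK_j|X_j'X_1|\Big|\le(e'Ge)^{1/2}=o_P(\sqrt p).$$
In the second sum, the term $j=1$ contributes $p/W\to0$. Given $Z$ and $X_1$, the other variables $|X_j'X_1|$ are independent, with variance at most $p$. Their common mean is $(1+o(1))\sqrt{2p/\pi}$, by the central limit theorem and uniform integrability. Their weighted sum, divided by $W$, has variance at most $p/W$. Chebyshev's inequality completes the proof. ∎
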